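# Counting Knapsack Solutions Deterministically in Near-Linear Time with Value-Equivalent Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the running time of approximate counting for the knapsack problem. For $n$ items and relative error $\varepsilon$, the fastest algorithms known to us take time $\tilde O(n^{2.5}\varepsilon^{-1.5})$ deterministically and $\tilde O(n^{1.5}\varepsilon^{-2})$ with randomness. We give a deterministic algorithm with running time $\tilde O(n\varepsilon^{-6})$. The dependence on $n$ is optimal up to logarithmic factors, and the bound also holds for integer knapsack.

The algorithm adapts the value-equivalent Bernoulli projection of Liang and Luo (2022), which keeps return distributions small in risk-sensitive reinforcement learning while preserving their exponential utility. We show that a local version of this projection can be applied to many independent summands at once, with a total error that does not add up over the summands.

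## 1 Introduction

The problem #Knapsack asks for the number of vectors $x\in\{0,1\}^n$ with $\sum_i w_ix_i\le C$. It is #P-hard, and it has long been a test case for methods of approximate counting, including Markov chains (Morris and Sinclair, 2004), rejection sampling (Dyer, 2003) and deterministic dynamic programming (Gopalan et al., 2011).

The deterministic schemes propagate the distribution of a partial sum. This distribution can have exponentially many atoms, so it is rounded after each operation. The errors of the roundings are then added together. When there are $n$ roundings, each must be accurate to $\varepsilon/n$, and this forces the distributions to be large.

Distributional reinforcement learning meets the same growth in the number of atoms. For the entropic risk measure, Liang and Luo (2022) remove it by projecting each return distribution onto two atoms, weighted so that the exponential utility is unchanged. The remaining dynamic program acts linearly on this utility, so no error builds up. A knapsack count is a tail probability and is not determined by one exponential utility. It is, however, within a polynomial factor of one. This suggests the following question.

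> *Can a projection that preserves exponential utility count knapsack solutions in near-linear time?*

We show that it can, without randomness. The projection carries the exponentially large part of the count exactly. The remaining part is stable under a projection whose resolution is only polynomial in $\log n$ and $1/\varepsilon$.

### 1.1 Related Work

Morris and Sinclair (2004) gave the first fully polynomial randomized scheme for #Knapsack, and Dyer (2003) gave a faster one. Deterministic schemes are due to Gopalan et al. (2011) and Štefankovič et al. (2012), and Halman (2016) studied the integer version. The closest results are the deterministic scheme of Gawrychowski et al. (2018) and the randomized scheme of Feng and Jin (2025). Both merge items along a binary tree, as we do. We know of no earlier deterministic scheme that is subquadratic in $n$, and of no earlier scheme that is near-linear.

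Several of our tools have a history elsewhere. Exponential tilting and local limit theorems are classical (Petrov, 1975), and Barvinok and Hartigan (2010) used them to count integer points. Splitting an atom between its neighbours is the categorical projection of Bellemare et al. (2017). Discretizations that preserve a mean or an exponential moment also appear in privacy accounting (Gopi et al., 2021; Doroshenko et al., 2022; Ghazi et al., 2022). Our atoms are placed at biased quantiles (Cormode et al., 2005).

In the analysis, the division of a summand into central and outer parts follows the method of Kolmogorov and Le Cam (see Le Cam, 1965). Lemma 5 is the usual Rényi divergence argument (Mironov, 2017). Lemma 7 is a local tail bound in the spirit of Devroye and Lugosi (2008).

### 1.2 Contributions

1. We define a local value-equivalent projection and bound the error of applying it to $B$ independent summands. The required resolution depends on $B$ only through $\log B$ (Theorem 3).
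2. We obtain a deterministic approximation scheme for 0/1 and integer knapsack counting that runs in time $\tilde O(n\varepsilon^{-6})$ (Theorem 9).

| Algorithm | Deterministic | Time for 0/1 knapsack |
|---|---|---|
| Dyer (2003) | no | $\tilde O(n^{2.5}+n^2\varepsilon^{-2})$ |
| Štefankovič et al. (2012) | yes | $\tilde O(n^3\varepsilon^{-1})$ |
| Gawrychowski et al. (2018) | yes | $\tilde O(n^{2.5}\varepsilon^{-1.5})$ |
| Feng and Jin (2025) | no | $\tilde O(n^{1.5}\varepsilon^{-2})$ |
| **VEDI (this paper)** | **yes** | $\tilde O(n\varepsilon^{-6})$ |
| lower bound | either | $\Omega(n)$ |

*Table 1: Running times for relative error $\varepsilon$.*

## 2 Preliminaries

### 2.1 Notations

Measures are nonnegative and finitely supported, apart from one Gaussian variable in Section 4.2. We write $\delta_x$ for a unit atom and $*$ for convolution. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides polylogarithmic factors.

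Since $e^y\le1+y+y^2$ for $|y|\le1$, independent centred variables with $|\xi_i|\le1$ satisfy
$$\mathbb E\exp\Big(\sum_i\xi_i\Big)\le\exp\Big(\sum_i\mathbb E\xi_i^2\Big).\tag{1}$$

### 2.2 Knapsack Counting

The input consists of positive integers $w_1,\dots,w_n,C$, nonnegative integers $u_1,\dots,u_n$, and $\varepsilon\in(0,1/2]$. The goal is to approximate
$$Z=\#\Big\{x\in\mathbb Z^n:\ 0\le x_i\le u_i,\ \sum_iw_ix_i\le C\Big\}.$$
The 0/1 problem has $u_i=1$. Replacing $u_i$ by $\min(u_i,\lfloor C/w_i\rfloor)$, we assume $u_iw_i\le C$. Adding items with $u_i=0$, we assume that $n\ge2$ is a power of two. We take $1/\varepsilon$ to be an integer and put $U=\max(1,u_1,\dots,u_n)$.

Arithmetic on integers of $O(\log(nC/\varepsilon))$ bits has unit cost. The output is a floating-point number.

### 2.3 Exponential Utility

The exponential utility of a measure $\mu$ is $E_\beta(\mu)=\sum_xe^{\beta x}\mu(x)$. It is linear in $\mu$ and multiplicative under convolution. We use it at $\beta=-\lambda\le0$. Define
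$$M_i=E_{-\lambda}\Big(\sum_{j=0}^{u_i}\delta_{jw_i}\Big),\qquad \nu_i=\frac1{M_i}\sum_{j=0}^{u_i}e^{-\lambda jw_i}\delta_{jw_i},\qquad \Psi(\lambda)=\lambda C+\sum_i\log M_i .$$
We call $\nu_i$ the *tilted law* of item $i$. For a threshold $c$, let
$$J_c(\mu)=\sum_{x\le c}e^{\lambda(x-c)}\mu(x).$$
Expanding the convolution gives
$$Z=e^{\Psi(\lambda)}J^*,\qquad J^*=J_C(\nu_1*\dots*\nu_n).\tag{2}$$

If $X/\lambda$ has law $\nu_i$, then $\mathbb P(X\ge y)\le e^{-y}$ for $y\ge0$. Hence $\mathbb EX\le1$, and for $|s|\le1/2$,
$$\log\mathbb Ee^{s(X-\mathbb EX)}\le\mathbb E[e^{sX}-1-sX]\le\tfrac{s^2}2\,\mathbb E[X^2e^{X/2}]\le8s^2.\tag{3}$$

**Lemma 1 (Choice of the risk parameter).** *In time $O(n\log^3(nU))$ one can find $\lambda>0$ for which $J^*=\Omega(n^{-9})$. The number $\lambda C$ is a dyadic rational with $O(\log n)$ bits.*

The proof is in Appendix B. We fix this $\lambda$ from now on. By the lemma, an additive error in $J^*$ is harmless if it is a sufficiently small inverse polynomial.

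### 2.4 Exact Dynamic Programming Revisited

Fix an item of weight $w$, and let $\nu^{(m)}$ be the tilted law on $\{0,w,\dots,(m-1)w\}$. Then $\nu^{(1)}=\delta_0$ and
$$\nu^{(2m)}=\big((1-p)\delta_0+p\delta_{mw}\big)*\nu^{(m)},\qquad \nu^{(m+1)}=(1-q)\nu^{(m)}+q\delta_{mw},$$
where $p=1/(1+e^{\lambda mw})$ and $q=e^{-\lambda mw}/\sum_{j=0}^me^{-\lambda jw}$.

Each step shifts and mixes, like a distributional Bellman update. It has the form
$$\mathcal T\mu=\alpha*\mu+\alpha',\qquad \alpha(\mathbb R)+\alpha'(\mathbb R)=1,\tag{4}$$
where $\alpha$ and $\alpha'$ have at most two atoms in total. Following the binary digits of $u_i+1$, and padding with identity maps, we get
$$\nu_i=\mathcal T_{i,H_0}\cdots\mathcal T_{i,1}\delta_0,\qquad H_0=2\lceil\log_2(U+1)\rceil.$$
Convolving in pairs then produces $\nu_1*\dots*\nu_n$ after $H=H_0+\log_2n$ rounds in all. The number of rounds is small, but the number of atoms can be exponential.

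## 3 Value-Equivalent Projection

Let $\gamma>0$ be smaller than a suitable absolute constant, and let $L\ge\log(1/\gamma)$. Put
$$\tau=\frac{\gamma}{L^2},\qquad \eta=\frac{\gamma^2}{5000L^3}.$$
For $p,q\in[0,1]$, write $p\lesssim q$ if $p\le e^{O(\gamma)}q+O(e^{-L})$. Write $p\approx q$ if both $p\lesssim q$ and $q\lesssim p$. These relations may be chained a bounded number of times.

### 3.1 Bernoulli Projection

Replacing an atom at $x\in(a,b)$ by atoms at $a$ and $b$ leaves two weights to choose. Liang and Luo (2022) choose them to preserve $E_\beta$ and the mass $E_0$. We move the second exponent from $0$ to $\beta$, so that $E_\beta$ and $\partial_\beta E_\beta$ are preserved:
$$\delta_x\ \mapsto\ \frac{b-x}{b-a}e^{\beta(x-a)}\delta_a+\frac{x-a}{b-a}e^{\beta(x-b)}\delta_b .$$
Section 7 explains this choice. After each atom at $y$ is weighted by $e^{\beta y}$, the rule becomes
$$\delta_x\ \mapsto\ \frac{b-x}{b-a}\delta_a+\frac{x-a}{b-a}\delta_b.\tag{5}$$
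We work with tilted measures throughout, so (5) is the form we use.

### 3.2 Choice of the Atoms

Let $X$ have finite support, and let $m$ be an atom that is a median of $X$. We select some atoms as *knots*.

The largest atom is a knot. Given a knot $b>m$, the next knot is the largest atom $a\in[m,b)$ with $\mathbb P(a\le X<b)>\eta\,\mathbb P(X\ge b)$. If there is no such atom, the next knot is $m$. The knots to the left of $m$ are chosen symmetrically.

A *cell* is an open interval $(a,b)$ between consecutive knots. By construction,
$$\mathbb P(a<X<b)\le\begin{cases}\eta\,\mathbb P(X\ge b)&\text{if }a\ge m,\\ \eta\,\mathbb P(X\le a)&\text{if }b\le m.\end{cases}\tag{6}$$
The *cell projection* $X'$ of $X$ applies (5) in every cell. We couple the two variables so that $\mathbb E[X'\mid X]=X$.

**Lemma 2 (Size and variance).**

(i) *If every atom of $X$ has probability at least $\rho$, there are $O(1+\eta^{-1}\log(1/\rho))$ knots.*

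(ii) *Suppose $m=0$, and let $t\in(0,\infty]$. Let $\xi=X'-X$ when $X$ lies in a cell contained in $[-t,t]$, and $\xi=0$ otherwise. Then $\mathbb E\xi^2\le\frac\eta4\mathbb E\min(X^2,t^2)$.*

(iii) $\operatorname{Var}X\le\operatorname{Var}X'\le(1+\eta)\operatorname{Var}X$.

*Proof.* (i) On each side, every step except the last multiplies the tail probability by more than $1+\eta$.

(ii) By (6), a cell with $0\le a<b\le t$ contributes at most
$$\tfrac14(b-a)^2\,\eta\,\mathbb P(X\ge b)\le\tfrac\eta4\,\mathbb E\big[(b^2-a^2)\mathbf 1\{X\ge b\}\big].$$
These terms telescope to at most $\frac\eta4\mathbb E[\min(X^2,t^2)\mathbf 1\{X>0\}]$. The left side is symmetric.

(iii) We have $\operatorname{Var}X'=\operatorname{Var}X+\mathbb E(X'-X)^2$. A median is within one standard deviation of the mean, so $\mathbb E(X-m)^2\le2\operatorname{Var}X$. Now apply (ii) with $t=\infty$. ∎

Partition $\mathbb Z$ into *windows* of $\lfloor\tau/\lambda\rfloor+1$ consecutive integers. For a measure $\mu$ on $\mathbb Z$, the *local projection* $\Pi\mu$ keeps the mass of each window and applies the cell projection to the conditional law in that window. Given the sorted atoms, it is computed by linear scans.

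## 4 Error of Simultaneous Projection

**Theorem 3 (Simultaneous projection).** *Let $\mu_1,\dots,\mu_B$ be measures on $\mathbb Z$, each of mass at most one, and let $L\ge\log(B/\gamma)$. Then for every $c$,*
$$J_c(\Pi\mu_1*\dots*\Pi\mu_B)\approx J_c(\mu_1*\dots*\mu_B).$$

**Remark.** The relative error is $O(\gamma)$ for all $B$ projections together. The threshold is the same on both sides, and no smoothness or non-lattice condition is assumed.

### 4.1 Distributional Optimism and Tail Probabilities

Let $X_1,\dots,X_B$ be independent and finitely supported, with independent cell projections $X_i'$. Put $S=\sum_iX_i$ and $S'=\sum_iX_i'$.

**Proposition 4 (Tails).** *For every $x$, we have $\mathbb P(S'\ge x)\approx\mathbb P(S\ge x)$ and $\mathbb P(S'\le x)\approx\mathbb P(S\le x)$.*

The proof uses three lemmas. As in the distributional optimism used by Liang and Luo (2022), we compare a law with a nearby law that stochastically dominates it. Here nearness is measured by likelihood ratios.

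**Lemma 5 (Cost of reweighting).** *Suppose functions $\phi_i$ satisfy*
$$\mathbb E\phi_i(X_i)=0,\qquad|\phi_i|\le\frac\gamma{3L},\qquad\sum_i\mathbb E\phi_i(X_i)^2\le\frac{\gamma^2}{9L}.$$
*Let $\tilde X_i$ be independent with $\mathbb P(\tilde X_i=x)=(1+\phi_i(x))\mathbb P(X_i=x)$. Then $\mathbb P(\tilde X\in A)\le e^\gamma\mathbb P(X\in A)+e^{-L}$ for every $A\subseteq\mathbb R^B$.*

*Proof.* Let $R(x)=\prod_i(1+\phi_i(x_i))$ and $k=2L/\gamma$, so that $k+1\le3L/\gamma$. By Markov's inequality and (1),
$$\mathbb P(R(\tilde X)>e^\gamma)\le e^{-2L}\,\mathbb ER(X)^{k+1}\le e^{-2L}\exp\Big((k+1)^2\sum_i\mathbb E\phi_i^2\Big)\le e^{-L}.$$
Outside this event the likelihood ratio is at most $e^\gamma$. ∎

Translate each $X_i$ so that its median knot is $0$. We choose a scale $t$ that is used only in the analysis. If $\sum_i\mathbb P(X_i\ne0)\le1/\eta$, put $t=0$. Otherwise, by continuity, there is $t>0$ with
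$$\sum_i\mathbb E\min(X_i^2/t^2,1)=1/\eta.\tag{7}$$
In both cases $\sum_i\mathbb P(|X_i|>t)\le1/\eta$.

Call a cell *inner* if it is contained in $[-t,t]$, and *outer* otherwise. Let $Y_i=X_i'$ when $X_i$ lies in an outer cell, and $Y_i=X_i$ otherwise.

**Lemma 6 (Outer cells).** *For every $x$, we have $\mathbb P(\sum_iY_i\ge x)\approx\mathbb P(S\ge x)$.*

*Proof.* Fix $i$ and omit it. Let $(W,W^\circ)$ be either $(X,Y)$ or $(Y,X)$.

No mass crosses a knot. Hence $0$ is a median of $W$, and (6) remains true with $W$ in place of $X$ on its right side. Also $\mathbb P(|W|>t)\le(1+\eta)\mathbb P(|X|>t)$, by (6) for the first outer cell on each side.

Let $f$ be nondecreasing with $f(0)=0$. Using (6) and telescoping on each side of $0$,
$$|\mathbb Ef(Y)-\mathbb Ef(X)|\le\sum_{(a,b)\text{ outer}}\mathbb P(a<X<b)\,(f(b)-f(a))\le\eta\,\mathbb E\big[|f(W)|\mathbf 1\{|W|>t\}\big].\tag{8}$$

Define $\phi=\eta(\phi^+-\phi^-)$, where
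$$\phi^+(x)=\mathbf 1\{x>t\}-\frac{\mathbb P(W>t)}{\mathbb P(W\le0)}\mathbf 1\{x\le0\},\qquad \phi^-(x)=\mathbf 1\{x<-t\}-\frac{\mathbb P(W<-t)}{\mathbb P(W\ge0)}\mathbf 1\{x\ge0\}.$$
Both ratios are at most one. Therefore $\mathbb E\phi(W)=0$, $|\phi|\le2\eta$ and $\mathbb E\phi(W)^2\le4\eta^2\mathbb P(|W|>t)$.

Since $f\le0$ to the left of $0$ and $f\ge0$ to the right, $\mathbb E[f(W)\phi(W)]$ is at least the right side of (8). Thus
$$\mathbb Ef(W^\circ)\le\mathbb E[f(W)(1+\phi(W))].$$
Adding constants extends this inequality to all nondecreasing $f$. So the law of $W$, reweighted by $1+\phi$, stochastically dominates the law of $W^\circ$.

Stochastic dominance passes to independent sums. Moreover $\sum_i\mathbb E\phi_i(W_i)^2\le8\eta$, so Lemma 5 applies to the $W_i$. It gives $\mathbb P(\sum_iW_i^\circ\ge x)\lesssim\mathbb P(\sum_iW_i\ge x)$. The two choices of $W$ give the two directions. ∎

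**Lemma 7 (Stability under shifts).** *If $t>0$, then $\mathbb P(S\ge x-4Lt)\lesssim\mathbb P(S\ge x)$ for every $x$.*

*Proof.* Let $X_i^*$ be independent copies of the $X_i$. Put
$$d_i=\mathbb E\min\big((X_i-X_i^*)^2/t^2,1\big),\qquad d=\sum_id_i,\qquad\theta=\frac{\gamma}{3\sqrt{Ld}}.$$
Given $X_i$, we have $|X_i-X_i^*|\ge|X_i|$ with probability at least $1/2$. So (7) gives $d\ge1/(2\eta)$. In particular $\theta\le\gamma/(3L)$.

Let $\psi(y)=\min(\max(y,0)/t,1)$. Set $\tilde X_i=X_i^*$ with conditional probability $\theta\psi(X_i^*-X_i)$, and $\tilde X_i=X_i$ otherwise. Then $\tilde X_i\ge X_i$. The law of $\tilde X_i$ is that of $X_i$ reweighted by $1+\phi_i$, where
$$\phi_i(x)=\theta\,\mathbb E[\psi(x-X_i^*)-\psi(X_i^*-x)].$$
We have $\mathbb E\phi_i(X_i)=0$ and $|\phi_i|\le\theta$. Jensen's inequality gives $\mathbb E\phi_i(X_i)^2\le\theta^2d_i$. By Lemma 5, $\mathbb P(\sum_i\tilde X_i\ge x)\lesssim\mathbb P(S\ge x)$.

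The variables $\psi(\tilde X_i-X_i)$ are independent and lie in $[0,1]$. Their sum has mean
$$\frac{\theta d}2=\frac\gamma6\sqrt{d/L}\ge8L.$$
By the Chernoff bound, the sum is at least $4L$ except with probability $e^{-L}$. In that case $\sum_i\tilde X_i\ge S+4Lt$, which proves the lemma. ∎

*Proof of Proposition 4.* If $t=0$, every cell is outer, and Lemma 6 gives the claim for upper tails.

Suppose $t>0$. The variables $\xi_i=X_i'-Y_i$ are independent and centred, with $|\xi_i|\le t$. By Lemma 2(ii) and (7), $\sum_i\mathbb E\xi_i^2\le t^2/4$. Inequality (1) gives $\mathbb P(|\sum_i\xi_i|>4Lt)\le e^{-L}$. Lemmas 6 and 7 now yield
$$\mathbb P(S'\ge x)\lesssim\mathbb P\Big(\sum_iY_i\ge x-4Lt\Big)\lesssim\mathbb P(S\ge x-4Lt)\lesssim\mathbb P(S\ge x),$$
$$\mathbb P(S\ge x)\lesssim\mathbb P(S\ge x+4Lt)\lesssim\mathbb P\Big(\sum_iY_i\ge x+4Lt\Big)\lesssim\mathbb P(S'\ge x).$$
The argument used only (6) and the fact that a median is a knot. Both are preserved under $X_i\mapsto-X_i$, so the claim for lower tails follows. ∎

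### 4.2 Proof of Theorem 3

The functional $J_c$ has a test function that is not monotone. Proposition 4 will suffice when the variance inside the windows is small. When it is large, we use the following local limit estimate, proved in Appendix B.

**Lemma 8 (Local limit).** *Let $X_1,\dots,X_B$ be independent and centred, with $|X_i|\le\tau$ and $\sum_i\operatorname{Var}X_i\ge1/L$. Assume $L\ge\log(B/\gamma)$. Let $G$ be an independent centred Gaussian with standard deviation $32\tau\sqrt L$. Put $T=G+\sum_iX_i$ and $\sigma^2=\operatorname{Var}T$. Then the density of $T$ is*
$$\frac{e^{O(\gamma)}}{\sqrt{2\pi}\,\sigma}e^{-x^2/(2\sigma^2)}\qquad\text{for }|x|\le3\sigma\sqrt L,$$
*and $\mathbb P(|T|>2\sigma\sqrt L)=O(e^{-L})$.*

*Proof of Theorem 3.* Expand both convolutions according to the window of each summand. The two expansions have the same weights, and these sum to at most one. It therefore suffices to treat probability measures that are each supported in one window.

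Multiply all positions, and the threshold $c$, by $\lambda$. Then $X_i$ and $X_i'$ lie in a common interval of length $\tau$. Translate so that $\mathbb EX_i=\mathbb EX_i'=0$. We must prove
$$\mathbb Eg(S')\approx\mathbb Eg(S),\qquad g(y)=e^{y-c}\mathbf 1\{y\le c\},$$
for every $c$. Let $V=\operatorname{Var}S$. Lemma 2(iii) gives $V\le\operatorname{Var}S'\le(1+\eta)V$.

*Case 1: $V<1/L$.* Apply (1) to $\pm LX_i$ and to $\pm LX_i'$. It shows that each of $S$ and $S'$ leaves $[-3,3]$ with probability at most $2e^{-L}$. If $c<-3$, both expectations are $O(e^{-L})$.

Otherwise let $b=\min(c,3)$ and
$$\tilde g(y)=e^{\max(y,-3)-c}\,\mathbf 1\{y\le b\}=e^{b-c}\mathbf 1\{y\le b\}-\int_{-3}^be^{z-c}\mathbf 1\{y\le z\}\,dz.$$
This function takes values in $[0,1]$ and equals $g$ on $[-3,3]$, so we may use it in place of $g$. By Proposition 4,
$$|\mathbb E\tilde g(S')-\mathbb E\tilde g(S)|\le O(\gamma)\,e^{b-c}\,\mathbb P(S\le b)+O(e^{-L}).$$
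Since $\mathbb E\tilde g(S)\ge e^{-6}e^{b-c}\,\mathbb P(S\le b)$, the claim follows.

*Case 2: $V\ge1/L$.* Take $G$ from Lemma 8 and let $r=64\gamma/L$. Then $\mathbb P(|G|>r)\le2e^{-2L}$. For $0\le z\le2r$ we have $g(y)\le e^{2r}g(y-z)$. Hence
$$\mathbb Eg(S)\lesssim\mathbb Eg(S+G-r),\qquad\mathbb Eg(S'+G+r)\lesssim\mathbb Eg(S').\tag{9}$$

Let $f_1$ and $f_2$ be the densities of $S+G$ and $S'+G$, and let $\sigma^2=\operatorname{Var}(S+G)\ge1/L$. The two variances are within a factor $1+\eta$ of each other. For $|y|\le2\sigma\sqrt L$, Lemma 8 applies to both $f_1(y)$ and $f_2(y-2r)$, and gives
$$\Big|\log\frac{f_1(y)}{f_2(y-2r)}\Big|=O\big(\gamma+\eta L+r\sqrt L/\sigma\big)=O(\gamma).$$
The remaining values of $y$ have probability $O(e^{-L})$ under $f_1$. Therefore
$$\mathbb Eg(S+G-r)=\int g(y-r)f_1(y)\,dy\lesssim\int g(y-r)f_2(y-2r)\,dy=\mathbb Eg(S'+G+r).$$
Together with (9), this proves $\mathbb Eg(S)\lesssim\mathbb Eg(S')$. The same argument applies with $S$ and $S'$ exchanged. ∎

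## 5 VEDI

We now present **V**alue-**E**quivalent **D**istribution **I**teration (VEDI). For a sufficiently large absolute integer constant $\kappa$, set
$$\gamma=\frac{\varepsilon}{\kappa H},\qquad L=\lceil\kappa\log(nU/\varepsilon)\rceil,\qquad\rho=2^{-3L}.$$
Let $\mathrm R$ round every mass down to a multiple of $\rho$ and delete the atoms whose mass becomes zero.

> **Algorithm 1: VEDI**
>
> 1. Compute $\lambda$ by Lemma 1. Set $\mu_i\leftarrow\delta_0$ for $i=1,\dots,n$.
> 2. For $h=1,\dots,H_0$ and every $i$, set $\mu_i\leftarrow\mathrm R\,\Pi\,\mathrm R\,\mathcal T_{i,h}\mu_i$.
> 3. Repeat $\log_2n$ times: group the measures in pairs, and replace each pair $\mu,\mu'$ by $\mathrm R\,\Pi\,\mathrm R(\mu*\mu')$.
> 4. For the remaining measure $\mu$, return $\hat Z=e^{\Psi(\lambda)}J_C(\mu)$.

*Item phase (Line 2).* This phase builds the tilted laws. The coefficients of $\mathcal T_{i,h}$ are approximated from below, to within $2\rho$, by nonnegative multiples of $\rho$. For 0/1 knapsack the phase only writes down two atoms per item.

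*Merging phase (Line 3).* Each convolution is computed by listing all pairs of atoms and sorting their sums. Positions remain exact integers in $[0,nC]$.

### 5.1 Guarantee of VEDI

**Theorem 9 (Accuracy and running time).** *Algorithm 1 is deterministic, returns $\hat Z$ with $|\hat Z-Z|\le\varepsilon Z$, and runs in time*
$$O\big(n\,\varepsilon^{-6}\log^{22}(nU/\varepsilon)\big).$$

**Remark.** Up to logarithmic factors, this improves on Gawrychowski et al. (2018) when $\varepsilon\gg n^{-1/3}$, and on the randomized bound of Feng and Jin (2025) when $\varepsilon\gg n^{-1/8}$.

**Remark.** Negative weights are removed by the substitution $x_i\mapsto u_i-x_i$. The theorem therefore approximates the number of points of the Boolean cube in any halfspace with integer coefficients, however small that number is.

*Proof.* We bound the number of atoms, then the time, then the error.

*Number of atoms.* Consider a measure $\mu$ that occurs in the algorithm and covers $m$ items. Let $\nu$ be the corresponding measure in the exact program of Section 2.4, and let $\bar x$ be the mean of $\nu$. Fix $|s|\le1/2$.

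Rounding can only decrease $E_{s\lambda}$. A projection adds conditionally centred noise of size at most $\tau/\lambda$, so by (1) it multiplies $E_{s\lambda}$ by at most $e^{s^2\tau^2}$. These bounds carry through convolutions and through the maps (4). At most $mH$ projections contribute to $\mu$, and $H\tau^2\le1$. With (3) we obtain
$$E_{s\lambda}(\mu)\le e^{ms^2}E_{s\lambda}(\nu)\le\exp(s\lambda\bar x+9ms^2).$$

Take $s=\pm1/(2\sqrt m)$. Every atom $x$ of mass at least $\rho$ then satisfies
$$\lambda|x-\bar x|\le2\sqrt m\,(\log(1/\rho)+3).$$
So the input to $\Pi$ occupies $O(\sqrt mL/\tau)$ windows. By Lemma 2(i), each window has $O(L/\eta)$ knots. Each stored measure therefore has
$$O(\sqrt m\,L^7\gamma^{-3})\tag{10}$$
atoms.

*Running time.* By (10), convolving two measures that cover $m$ items each involves $O(mL^{14}\gamma^{-6})$ pairs. There are $n/(2m)$ such convolutions in the round. Thus every round, in either phase, handles
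$$O(nL^{14}\gamma^{-6})\tag{11}$$
atoms. For large $\kappa$ this number is at most $e^L$, since $e^L\ge(nU/\varepsilon)^\kappa$.

Sorting costs a further factor $O(L)$. There are $H=O(L)$ rounds, and $\gamma^{-1}=O(L/\varepsilon)$. The total is $O(n\varepsilon^{-6}L^{22})$.

Stored masses have $O(L)$ bits. The mass of a knot after (5) is a sum of three fractions, each occupying a constant number of words, so it can be rounded exactly. Exponentials and logarithms are evaluated to $O(L)$ bits by Taylor series, and geometric sums by repeated doubling. Their cost is within the same bound.

*Error.* Let $J^{(h)}$ be the final value of $J_C$ if the first $h$ rounds follow the algorithm and the remaining rounds are exact. Then $J^{(0)}=J^*$, and $J^{(H)}$ is the value used in Line 4.

A composition of maps of the form (4) again has that form. Hence, as a function of the measures $\mu_1,\dots,\mu_B$ present after round $h$, the exact continuation is a convex combination of terms
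$$J_c\big(\mathop{*}_{i\in I}\mu_i\big),\qquad I\subseteq\{1,\dots,B\}.$$
For large $\kappa$ we have $L\ge\log(n/\gamma)$. Theorem 3 then applies to every term and covers all projections of round $h$ together.

By (11), the roundings of one round remove total mass $O(e^L\rho)=O(e^{-L})$. All masses are at most one, and the test function of $J_c$ lies in $[0,1]$. So rounding changes each term by $O(e^{-L})$. Consequently
$$|J^{(h)}-J^{(h-1)}|\le O(\gamma)J^{(h-1)}+O(e^{-L}).$$
Iterating over the $H$ rounds and using Lemma 1,
$$|J^{(H)}-J^*|\le O(H\gamma)J^*+O(He^{-L})\le\tfrac\varepsilon3J^*$$
for large $\kappa$. Evaluating Line 4 to relative error $\varepsilon/3$ and applying (2) completes the proof. ∎

## 6 Lower Bound

The following standard observation shows that the exponent of $n$ cannot be reduced.

**Proposition 10.** *For $\varepsilon<1/3$, any algorithm that has relative error at most $\varepsilon$ with probability at least $2/3$ reads $\Omega(n)$ weights in the worst case.*

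*Proof.* Take $C=1$, $u_i=1$ and $w_i\in\{1,2\}$. Then $Z=1+\#\{i:w_i=1\}$. The estimate separates $Z=1$ from $Z\ge2$, so it computes the OR of $n$ bits. That task needs $\Omega(n)$ queries, even with randomness. ∎

## 7 Discussion

This section explains the design informally. It is not used in the proofs.

### 7.1 Comparison with One-Sided Rounding

Earlier deterministic schemes round in one direction and pay for every rounding. Theorem 3 pays once for a whole level of the tree. Under the tilted law, a sum of $m$ items spreads over about $\sqrt m$ units of $1/\lambda$. With polylogarithmically many atoms per unit, even quadratic-time convolution then costs only about $m$.

### 7.2 The Role of Value Equivalence

Suppose each of $B$ projections adds noise of variance $v$, measured in units of $1/\lambda$. Near the leaves, $B$ is of order $n$, while $v$ may be inverse polylogarithmic.

A projection that preserves the mass and mean of the untilted measure inflates $E_\beta$ by about $e^{Bv/2}$. The original projection of Liang and Luo (2022) removes this factor. It still shifts the tilted mean by about $Bv/2$, which can exceed the standard deviation $O(\sqrt n)$. Preserving $\partial_\beta E_\beta$ in place of the mass removes the shift too. The remaining effect is a relative change of at most $\eta$ in the variance, regardless of $B$.

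## 8 Closing Remarks

Knapsack solutions can be counted deterministically, to any fixed relative error, in time near-linear in the number of items. The algorithm is a distributional dynamic program with a local value-equivalent projection.

We have not optimized the logarithmic factors, and we do not know whether $\varepsilon^{-6}$ can be reduced to $\varepsilon^{-2}$. The analysis also relies on the computation having few rounds. It remains open whether comparable bounds hold for return distributions of general Markov reward processes.

## Appendix A. Table of Notation

| Symbol | Meaning |
|---|---|
| $Z$ | number of solutions |
| $\lambda=-\beta$ | tilting parameter |
| $\nu_i$ | tilted law of item $i$ |
| $e^{\Psi(\lambda)},\ J^*$ | the two factors of $Z$ in (2) |
| $\gamma,\ e^{-L}$ | relative and additive error per round |
| $\tau,\ \eta$ | scaled window width and relative cell mass |
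| $\Pi,\ \mathrm R$ | local projection and rounding of masses |
| $H$ | number of rounds |

## Appendix B. Missing Proofs

### B.1 Proof of Lemma 1

The function $\Psi$ is convex. Its derivative is $C$ minus the sum of the means of the $\nu_i$, so $\Psi'(\lambda)\ge C-n/\lambda$. Hence $\Psi$ has a minimizer $\lambda^*\in[0,n/C]$ over $[0,\infty)$. We first prove
$$Ze^{-\Psi(\lambda^*)}=\Omega(n^{-9}).\tag{12}$$

If $\lambda^*=0$, then $C\ge\frac12\sum_iu_iw_i$. The symmetry $x_i\mapsto u_i-x_i$ gives $Z\ge\frac12e^{\Psi(0)}$.

Suppose $\lambda^*>0$. Let $X_i/\lambda^*$ be independent with the tilted laws at $\lambda^*$. Then $\sum_i\mathbb EX_i=\lambda^*C$. Put $A=2\log(2n)$. The event that all $X_i\le A$ has probability at least $1-ne^{-A}\ge1/2$. Condition on this event. The variables remain independent. Let $T$ be their sum and $m$ its conditional mean. Before conditioning, $\mathbb E[X_i\mathbf 1\{X_i>A\}]\le(A+1)e^{-A}\le1/n$, so
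$$\lambda^*C-1\le m\le\lambda^*C.$$

We claim that
$$\min\{\mathbb P(T\le m),\mathbb P(T\ge m)\}\ge\frac{e^{-A}}{8n}.\tag{13}$$
Let $b\le A$ be the largest value that any conditioned variable can take. If $b=0$, the claim is trivial. Otherwise choose $X_j$ that can take the value $b$. Its law is at least $e^{-A}$ times the uniform law on an arithmetic progression from $0$ to $b$. Under that uniform law, the mean distance to any point is at least $b/4$. By Jensen's inequality,
$$\mathbb E|T-m|\ge\mathbb E|X_j-\mathbb EX_j|\ge e^{-A}b/4.$$
The positive and negative parts of $T-m$ have equal means, and both are at most $nb$. This proves (13).

Now draw two independent copies of the conditioned vector. Change the first into the second one coordinate at a time. Each of the $n+1$ resulting vectors has the conditioned law, and consecutive sums differ by at most $A$. If the first sum is at most $m$ and the last is at least $m$, then some sum lies in $[m-A,m]$. A union bound gives
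$$\mathbb P(m-A\le T\le m)\ge\frac{e^{-2A}}{64n^2(n+1)}.$$
On this event $T\le\lambda^*C$ and $e^{T-\lambda^*C}\ge e^{-A-1}$. By (2),
$$Ze^{-\Psi(\lambda^*)}\ge\frac{e^{-3A-1}}{128n^2(n+1)}=\Omega(n^{-9}),$$
which is (12).

It remains to find $\lambda>0$ with $\Psi(\lambda)\le\Psi(\lambda^*)+2$. The function $y\mapsto\Psi(y/C)$ is convex on $[0,n]$. It is $n$-Lipschitz because $u_iw_i\le C$. Run bisection, evaluating the derivative at each midpoint to within $1/n$.

If the computed value has modulus at most $1/n$, stop. By convexity, that midpoint is within $2$ of optimal. Otherwise the computed sign is correct, and we halve the interval. After $O(\log n)$ steps the interval has length at most $1/n$, and its midpoint is within $1$ of optimal.

Each evaluation needs $\sum_je^{-\lambda jw_i}$ and $\sum_jje^{-\lambda jw_i}$ to $O(\log(nU))$ bits for every item. Repeated doubling computes these in $O(\log^2(nU))$ operations per item. ∎

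### B.2 Proof of Lemma 8

Write $v_i=\mathbb EX_i^2\le\tau^2$. For complex $z$ with $|z|\tau\le1/2$, put $\omega_i=\mathbb Ee^{zX_i}-1$. Taylor's formula gives
$$|\omega_i-z^2v_i/2|\le\tfrac12|z|^3\tau v_i,\qquad|\omega_i|\le|z|^2v_i\le\tfrac14.$$
Also $|\log(1+\omega_i)-\omega_i|\le|\omega_i|^2\le\frac12|z|^3\tau v_i$. Hence
$$M(z):=\mathbb Ee^{zT}=\exp\big(\sigma^2z^2/2+R(z)\big),\qquad|R(z)|\le|z|^3\tau\sigma^2.\tag{14}$$

Fix $|x|\le3\sigma\sqrt L$ and put $\theta=x/\sigma^2$. Since $\sigma\ge L^{-1/2}$, we have $L^{3/2}\tau/\sigma\le\gamma$. Thus $|\theta|\tau=O(\gamma)$ and $|\theta|^3\tau\sigma^2=O(\gamma)$. By Fourier inversion, the density of $T$ at $x$ is
$$\frac1{2\pi}\int_{\mathbb R}M(\theta+iy)\,e^{-(\theta+iy)x}\,dy.$$

For $|y|\le1/(16\tau)$, (14) shows that the integrand equals $e^{-x^2/(2\sigma^2)}e^{-\sigma^2y^2/2+R}$, where
$$|R|\le O(\gamma)+4\tau\sigma^2|y|^3\le O(\gamma)+\sigma^2y^2/4.$$
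Using $|e^R-1|\le|R|e^{|R|}$, we get
$$\int_{|y|\le1/(16\tau)}e^{-\sigma^2y^2/2+R}\,dy=\frac{\sqrt{2\pi}}\sigma+O\Big(\frac\gamma\sigma+\frac\tau{\sigma^2}\Big)=\frac{\sqrt{2\pi}}\sigma(1+O(\gamma)).$$

For $|y|>1/(16\tau)$, the Gaussian summand bounds the modulus of the integrand by
$$M(\theta)e^{-\theta x}e^{-512L\tau^2y^2}=e^{-x^2/(2\sigma^2)+O(\gamma)}\,e^{-512L\tau^2y^2}.$$
The last factor has integral $O(e^{-2L}/\tau)$ over this range. This is $O(\gamma/\sigma)$, because $\sigma/\tau\le\sqrt{B+1024L}=O(e^L)$ and $e^{-L}\le\gamma$. The density estimate follows.

For the tail bound, apply Markov's inequality with (14) at $z=\pm2\sqrt L/\sigma$. It gives $\mathbb P(|T|>2\sigma\sqrt L)\le2e^{-2L+O(\gamma)}$. ∎
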